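\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lessapprox}
\newcommand{\ga}{\gtrapprox}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}
\title{The critical exponent for Cucker-Smale flocks of even size $N\ge10$ with alternating leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ Cucker-Smale agents in discrete time, with weight $(1+r^2)^{-\beta}$ and time step $h<1/(N+1)$, whose leader may change at every step. For $N\ge9$ we prove flocking, for all initial data and all sequences of rooted digraphs, when $\beta<\beta_N:=1/\big(N-2+\sqrt{(N-2)^2-4\nu}\big)$. Here $\nu=2$ for even $N$ and $\nu=1$ for odd $N$. For even $N\ge10$ the threshold is exact: for each $\beta\in(\beta_N,1/12)$ we construct a solution with alternating leaders whose velocities do not align.
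\end{abstract}

\begin{IEEEkeywords}
Cucker-Smale model, alternating leaders, switching digraphs, critical exponent
\end{IEEEkeywords}

\section{Introduction}
The aim of this paper is to find how fast communication may decay with distance before a flock with alternating leaders can break apart. Let $x_i,v_i\in\mathbb R^d$ be the position and velocity of agent $i\in\mathcal V=\{1,\dots,N\}$. On a sequence of digraphs $\mathcal G_t$, the Cucker-Smale (C-S) model is
\begin{equation}\label{cs}
\begin{aligned}
x_i(t+1)&=x_i(t)+hv_i(t),\\
v_i(t+1)&=v_i(t)+h\sum_{j\to i\text{ in }\mathcal G_t}\psi_{ij}(t)\,[v_j(t)-v_i(t)],\\
\psi_{ij}&=\psi(|x_i-x_j|),\qquad \psi(r)=(1+r^2)^{-\beta}.
\end{aligned}
\end{equation}
As in \cite{LH}, we always assume $0<h<1/(N+1)$. A solution \emph{flocks} if its relative positions stay bounded and its relative velocities tend to zero. Flocking is \emph{unconditional} if it holds for all initial data.

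For all-to-all coupling, the critical exponent for unconditional flocking is $1/2$ \cite{CS}. The same is true under hierarchical leadership \cite{Sh,CD1}. Rooted leadership with a fixed leader was introduced in \cite{LX}. For a fixed rooted digraph, sufficient conditions involving its depth or related quantities appear in \cite{DQ,Co} and, with communication failures, in \cite{CCP}. Li and Ha \cite{LH} let the leader alternate and proved unconditional flocking for $\beta<1/(2(N-1)^2)$. Cucker and Dong \cite{CD2} reached the threshold $1/(2(N-1))$ for switching directed topologies. This is the best published bound known to us.

In this paper we put
\begin{equation}\label{betaN}
\beta_N=\frac1{N-2+\sqrt{(N-2)^2-4\nu}},\qquad
\nu=\begin{cases}2,&N\text{ even},\\1,&N\text{ odd},\end{cases}
\end{equation}
and prove two results, valid in every dimension.
\begin{itemize}
\item If $N\ge9$ and $\beta<\beta_N$, flocking is unconditional for every sequence of rooted digraphs (Theorem \ref{main}).
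\item If $N\ge10$ is even and $\beta_N<\beta<1/12$, flocking can fail under rooted leadership with alternating leaders (Theorem \ref{sharp}).
\end{itemize}
Hence, for even $N\ge10$, the infimum of the exponents at which unconditional flocking fails is exactly $\beta_N$. It is irrational and strictly larger than $1/(2(N-2))$. For ten agents, the thresholds $1/162$ of \cite{LH} and $1/18$ of \cite{CD2} are replaced by $1/(8+\sqrt{56})$.

The formula has the following origin. Let $\alpha=2\beta$, and let two groups be at distance $R$, so that they interact with weight about $\e=R^{-\alpha}$. A path that zigzags between the groups slows alignment to the rate $\e^{N-2}$. However, only the leader then moves appreciably, so a group must advance one agent at a time. With strides of length $r$, the group is spread out and the rate rises to $\e^{N-2}r^\alpha$. For even $N$, each change of leader costs a further $\e^{N-4}r^\alpha$. The best stride is $r=\e^{-2}$, and the loss of velocity spread per unit distance is $R^{-\alpha(N-2-2\alpha)}$. This becomes integrable as $\beta$ passes $\beta_N$.

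Our proof keeps the self-bounding scheme of \cite{CS,LH} and, like \cite{DQ,Co,CCP}, follows paths from a root. The additional ingredient is a use of \emph{upper} bounds on the weights: a set of agents far from the others recovers slowly from a disturbance. Earlier examples of failed or very slow consensus on directed networks are given in \cite{Mo,CSM}. In our example the weights have to be produced by the motion itself.

Section II describes the model and recalls a consensus estimate. Section III proves the flocking theorem, Section IV gives the example, and Section V lists what remains open.

\textbf{Notation:} We write $\alpha=2\beta$ and $f(I)=\sum_{t\in I}f(t)$. Time intervals consist of integers, and durations are rounded. Distances and diameters of sets of agents refer to their positions. The positive constants $c,C$ may change from line to line and never depend on the large parameter $R$.

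\section{Preliminaries}
\subsection{Flocks with alternating leaders}
\begin{definition}
A digraph is \emph{rooted} if some vertex, a root, has a directed path to every other vertex. Following \cite{LH}, system \eqref{cs} is under \emph{rooted leadership with alternating leaders} if each $\mathcal G_t$ has a root without incoming arcs, and this root is not constant in time.
\end{definition}
Until Section IV we only assume that each $\mathcal G_t$ is rooted. We choose one root at each time and call it the \emph{leader}. The other agents are \emph{followers}. We say that $i$ \emph{hears} $j$ if $j\to i$.

Write $v(t+1)=F(t)v(t)$. The flocking matrix $F$ is stochastic, with $F_{ii}\ge1-q>h$, where $q=h(N-1)$. Let $X(t)$ be the diameter of the flock, and let
\[D(t)=\min_i\operatorname{diam}(\mathcal V\setminus\{i\}).\]
Let $V(t)$ be the sum, over the $d$ coordinates, of the oscillations (maximum minus minimum) of the velocities. In each coordinate the maximum does not increase and the minimum does not decrease. Thus $V$ is nonincreasing, and all distances change by at most $hV(0)$ per step.

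We often \emph{split} a set: if $i,j\in S$ are distinct, there is a partition $S=A\cup A'$ with $i\in A$, $j\in A'$ and $\dist(A,A')\ge|x_i-x_j|/N$. To see this, project on the line through $x_i,x_j$ and cut at the largest gap between them.

\subsection{Consensus estimates}
By \cite{CMA}, a product of $(N-1)^2$ stochastic matrices with positive diagonals and rooted graphs has a positive column. If $X\le R$, the positive entries of $F$ are at least $h\psi(R)$. Hence, as in \cite{LH}, as long as $X\le R$ we have
\begin{equation}\label{crude}
V\big(t+(N-1)^2\big)\le\big(1-(h\psi(R))^{(N-1)^2}\big)V(t).
\end{equation}
This gives exponential flocking if $X$ is bounded or $\beta=0$.

\section{Flocking analysis}
In this section $N\ge9$ and $0<\beta<\beta_N$. Since $2\beta_N$ is the smaller root of $\alpha(N-2-\nu\alpha)=1$,
\begin{equation}\label{alpha}
\alpha(N-2-\nu\alpha)<1,\qquad \alpha<0.15.
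\end{equation}
We suppose that $X$ is unbounded and derive a contradiction.

\subsection{Epochs and reference variables}
Fix a small $\delta>0$, depending on $N$ and $\beta$, and then take $R$ large. We write $a\la b$ if $a\le CR^{k\delta}b$, with $k$ depending only on $N$. The constant $C$ may depend on $\delta$, the parameters and the initial data.

We only consider times before $X$ first exceeds $R$. Let $D_*$ be the maximum of $\max(1,D(t))$ over these times, and set
\[\e=D_*^{-\alpha},\qquad \omega_*=(R/D_*)^\alpha.\]
Cut time into \emph{epochs}: successive maximal intervals on which $V$ stays at least $1-1/(100d)$ times its first value. By \eqref{crude}, an epoch has length at most $CR^{\alpha N^2}$, and after $C\log R$ epochs the remaining sum of $V$ is at most $1$. Therefore:
\begin{itemize}
\item[(E)] If $X$ or $D$ increases by $\Delta\ge\log^2R$ over an interval, it increases by $c\Delta/\log R$ over a subinterval lying in one epoch.
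\end{itemize}

Within an epoch, the unit of velocity is the largest oscillation of a coordinate at its first time. This unit is at most $V(0)$. We call that coordinate the \emph{main} one. After a shift, its range lies in $[0,1]$ and its two ends stay within $0.01$ of $0$ and $1$. For steps inside the epoch put
\[\gamma(t)=V(t)-V(t+1)+R^{-N^2}.\]
The sum of $\gamma$ over the epoch is at most $1$.

A \emph{side} is a coordinate of $v$ or of $-v$, which we again denote by $v$. For a side and a nonempty $S\subset\mathcal V$, let
\[u_i=v_i-\min_jv_j,\qquad u_S=\min_{i\in S}u_i,\qquad \kappa_S=\psi(\dist(S,S^c)),\qquad\kappa_{\mathcal V}=0.\]
Let $b_S=b_S(t)$ minimize $v_i(t+1)$ over $S$, and put $U_S=\sum_jF_{b_Sj}(u_j-u_S)_+$. Only agents outside $S$ can have $u_j<u_S$. So row $b_S$ of $F$ gives
\begin{equation}\label{basic}
u_S(t+1)+\gamma(t)\ge(1-q\kappa_S(t))u_S(t)+U_S(t).
\end{equation}

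\subsection{Basic estimates}
\begin{lemma}\label{regular}
There is a constant $T_0\ge4$ with the following property. Let $I$ be an interval of $T\ge T_0$ steps in an epoch, and let $\gamma(I)/T\le\bar g\le C$. Put $\theta_S=\kappa_S+1/T$. Then at least $90\%$ of the times in $I$ are \emph{regular}, meaning that for every side and every $S$,
\begin{equation}\label{reg}
U_S\la\theta_Su_S+\bar g.
\end{equation}
\end{lemma}
\begin{proof}
Fix a side and $S$, and put $\tau=1/\theta_S\in[1/2,T]$. Since $1/\psi$ is Lipschitz, $|\tau(t+1)-\tau(t)|\le C$. For $Y=u_S+\bar g\tau$, inequality \eqref{basic} gives
\[Y(t+1)+\gamma+C\bar g\ge(1-q\kappa_S)(Y+U_S).\]
As $Y(t+1)\ge c\bar g\tau(t)$, it follows that
\[\phi:=\log(1+U_S/Y)\le\log Y(t+1)-\log Y(t)+C\theta_S(1+\gamma/\bar g).\]
We have $|\log Y|\le C\log R$. Summing gives $\sum_I\phi\le C(\log R+T)$. Multiplying by $\tau$ and summing by parts gives $\sum_I\tau\phi\le CT\log R$. Hence $\phi\le\delta\log R$ and $\tau\phi\le R^\delta$ at all but $C/\delta+o(1)T$ times, as $R\to\infty$. At those times $U_S/Y\le\phi e^\phi\le R^{2\delta}\theta_S$, which is \eqref{reg}. Finally, there are at most $2d\,2^N$ choices of side and set.
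\end{proof}

At each time there is an agent $o$ such that the weights involving $o$ are at least $c\e/\omega$ and all other weights are at least $c\e$. Here we may always take $\omega=\omega_*$, and we may take $\omega=1$ if $X\le4D_*$. Put
\[\eta=\omega\bar g/\e,\qquad y_i=u_i+\eta.\]
At a regular time, \eqref{reg} for singletons and for general $S$ gives
\begin{equation}\label{arcs}
y_j\la\frac{y_i}{\psi_{ij}}\ \ (j\to i),\qquad
y_j\la\Big(1+\frac{\theta_S}{\psi_{b_Sj}}\Big)y_{b_S}\ \ (j\to b_S),\qquad
y_{b_S}\la\min_Sy.
\end{equation}
All paths below are simple, so at most two of their arcs touch $o$. A path of $k$ arcs from $j$ to $i$ thus gives
\begin{equation}\label{path}
y_j\la\omega^2\e^{-k}y_i.
\end{equation}
By \eqref{arcs}, an arc entering $b_S$ improves this bound by the factor $C(\e+\theta_S)$. An arc of length at most $r$, where $r\ge1$, improves it by the factor $C\e r^\alpha$.

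\begin{lemma}\label{three}
At a regular time, either the leader has $y\la\eta$, or three agents have $y\la(1+\omega/(\e T))\eta$.
\end{lemma}
\begin{proof}
Take a path from the leader to $b=b_{\mathcal V}$, ending with $k\to j\to b$. Since $u_{\mathcal V}=0$, \eqref{reg} gives $u_b\la\bar g$ and $u_j\la\bar g/\psi_{bj}\la\eta$. If the path has fewer than two arcs, these bounds give the first alternative.

Otherwise split $\mathcal V$ to get $S\ni j$ with $b\notin S$ and $\kappa_S\le C\psi_{bj}$. Then $\theta_Su_S\le\theta_Su_j\la(1+\omega/(\e T))\bar g$. By \eqref{reg}, the claimed bound holds for $b_S$ and all agents it hears. The three agents are $b,j,b_S$ if $b_S\ne j$, and $b,j,k$ otherwise.
\end{proof}

\begin{lemma}\label{length}
Every epoch has length $\la\omega_*^3\e^{-(N-2)}$. Moreover $R\le D_*^{13/12}$, so that $\omega_*\le\e^{-1/12}$.
\end{lemma}
\begin{proof}
It suffices to treat epochs of length $T\ge\omega_*/\e=R^\alpha$. Take $\bar g=1/T$. On one side of the main coordinate, the leader has $u\ge0.4$ at least half of the time. At a regular such time, Lemma \ref{three} and a path to the first of the three agents give $1\la\omega_*^2\e^{-(N-3)}\eta$. This is the first claim.

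By (E), some epoch has length at least $cR/\log R$. So $R\la R^{3\alpha}D_*^{\alpha(N-5)}$, and \eqref{alpha} gives $(R/D_*)^{1-3\alpha}\la D_*^{2\alpha^2}$. The second claim follows because $2\alpha^2/(1-3\alpha)<1/12$ and $\delta$ is small.
\end{proof}

From now on we set
\[r_*=\e^{-\nu},\qquad Q=r_*^\alpha,\qquad\lambda=\e^{N-2}Q,\qquad T=\lceil1/\e\rceil.\]
Since $Q\le\e^{-0.3}$,
\begin{equation}\label{slack}
\e Q^3\le1,\qquad \e Q\omega_*^5\le1.
\end{equation}
By (E), some epoch contains an interval $J$ on which $D\ge D_*/2$ and over which $D$ increases by $cD_*/\log R$. Cut $J$ into \emph{blocks} of length comparable to $D_*^{1/2}$.

A block is \emph{compact} if $X\le3D_*$ at its first time, and then we take $\omega=1$. Otherwise it is an \emph{outlier block}, and we take $\omega=\omega_*$. Throughout an outlier block, one agent $o$ is farther than $D_*$ from all others, and $D(t)$ is the diameter of the others.

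At the first time of a block, join agents closer than $D_*/(4N)$. Each component has at most $N-2$ agents, because $D\ge D_*/2$. Grouping components, we fix a partition $\mathcal V=S_1\cup S_2$ with $|S_i|\ge2$ and $\dist(S_1,S_2)\ge cD_*$ throughout the block. Thus $\kappa_{S_i}\le C\e$. For a side, put
\[b_i=b_{S_i},\qquad g=\gamma+\sum_{i=1,2}(U_{S_i}+\e u_{S_i}).\]

Apart from $O(T)$ steps at its ends, cut the block into \emph{windows} $W=[t_0,t_0+T)$ such that $[t_0-T,t_0+4T)$ lies in the block. Write
\[W^+=[t_0-T,t_0+2T),\qquad\mu=\gamma\big([t_0-T,t_0+4T)\big).\]
A window is \emph{balanced} if the block is compact, $|S_1|=|S_2|$, and both sets have diameter at most $3r_*$ at some time within $2r_*$ steps of $t_0$.

\begin{lemma}\label{window}
Fix a window and a coordinate, with oscillation $H$ at time $t_0-T$. At least one of the following holds.

\emph{Expensive case:} $\mu\ga H\e^{N-4}\omega^{-4}$, and $\mu\ga H\e^{N-4}Q$ if the window is balanced.

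\emph{Cheap case:} on one side of this coordinate, called the \emph{rest side},
\begin{enumerate}
\item[(i)] at each time in $W^+$, at most four agents lie in the upper half of the range taken at time $t_0-T$;
\item[(ii)] in each subinterval of $W^+$ of length at least $T_0$, the leader has $u\ge0.4H$ at least half of the time;
\item[(iii)] $g(W^+)\la\omega^2\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $\mu\le cH$ with $c$ small. Suppose that five agents lie in the same closed half of the range at time $t$, and that the leader lies in this half for at least a quarter of $[t,t+T_0)$. Use the side for which this is the upper half. The five agents keep $u\ge cH$ for $T_0$ steps, since $u_i(t+1)\ge(1-q)u_i(t)-\gamma(t)$.

Apply Lemma \ref{regular} with $\bar g=\mu$, and take a regular time with the leader in this half. Follow a path from the leader to $b_{\mathcal V}$, starting at the last of the five agents on it, if any. It has at most $N-5$ arcs. Both $b_{\mathcal V}$ and the agents it hears have $y\la\eta$. So $H\la\omega^3\e^{-(N-5)}\mu$, and the window is expensive by \eqref{slack}.

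Assume that this never happens. Since $N\ge9$, some half always contains five agents. The two halves cannot contain five agents at equal or consecutive times, since the leader always lies in one of them. So it is always the same half, and we choose the side for which it is the lower one. This proves (i). Covering by intervals of length $T_0$ proves (ii), also for $[t_0+2T,t_0+3T)$.

In this last interval take $\bar g=\mu/T$ and a regular time at which the leader has $u\ge0.4H$. By Lemma \ref{three}, the window is expensive or three agents have $y\la\omega^2\mu$. If these meet both $S_1$ and $S_2$, then $u_{S_i}\la\omega^2\mu$ at that time. Since $\kappa_{S_i}\le C\e$, reading \eqref{basic} backwards extends this bound down to time $t_0-T$. Summing \eqref{basic} then gives (iii).

Suppose instead that all three lie in $S_1$, say. A path from the leader to the first of them has at most $N-3$ arcs. If it has exactly $N-3$, it contains all of $S_2$. Then either an arc enters $b_2$ and gains a factor $C\e$, or $b_2$ is the leader. In the latter case all of $S_2$ has $y\ga H$ by \eqref{arcs}, and we can start the path later. In all cases $H\la\omega^4\e^{-(N-4)}\mu$.

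If the window is balanced, the path has at most $N/2-2$ vertices in $S_1$ and ends there. So at most $N-5$ arcs join the two sets, and the others have length at most $Cr_*$. Hence $H\la\e^{-(N-5)}Q^2\mu$, and \eqref{slack} gives $\mu\ga H\e^{N-4}Q$.
\end{proof}

The next lemma measures the cost of events that may be much shorter than a window.

\begin{lemma}\label{short}
Work on the rest side of a cheap window. Let $I\subset W^+$ be an interval of length $T'\in[T_0,T]$, and let $\bar g=g(I)/T'$. There is a time in $I$ at which the leader has $u\ge0.4H$ and the following holds. If $Z$ is a set of $z\in\{1,2,3\}$ agents with $u\ge\xi$, then
\begin{equation}\label{S}
\xi\la\omega^3\e^{-(N-1-z)}\,\bar g\,\Phi,
\end{equation}
where, for $1\le r\le CD_*$, one may take
\begin{enumerate}
\item[(a)] $\Phi=1$ always;
\item[(b)] $\Phi=r^{-\alpha}+1/T'$, if two agents of some $S_i\setminus Z$ are at distance at least $r$;
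\item[(c)] $\Phi=\e r^\alpha$, if $Z$ is the leader alone and more than $(N+1)/2$ agents of some $S_i$ form a set of diameter at most $r$;
\item[(d)] $\Phi=\e(1+r^\alpha/T')$, if more than $(N+1-z)/2$ agents of some $S_i\setminus Z$ form a set of diameter at most $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (ii) and Lemma \ref{regular}, there is a regular time with $g\le10\bar g$ at which the leader has $u\ge0.4H\ge0.4\xi$. By the definition of $g$, the agents $b_1,b_2$ and all agents they hear have $y\le C\eta$. Since $\Phi\ge c\e$ in all cases, we may assume that neither $b_i$ is the leader or lies in $Z$.

Take a path from the leader to the first of $b_1,b_2$, and start it at its last vertex in $Z$, if any. Its interior vertices lie in $\Omega=\mathcal V\setminus(Z\cup\{b_1,b_2\})$, which has $N-2-z$ elements. Applying \eqref{path} without the last arc gives (a). We gain a factor $\e$ if some agent of $\Omega$ is not interior, or has $y\ga\xi$ so that we can start from it. Assume that neither happens.

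For (b), split $S_i$ between the two agents, and let $A$ be the part not containing $b_i$. Then $\theta_A\le C(r^{-\alpha}+1/T')$. Also $b_A\notin Z$, since otherwise the given agent in $A$ would have $y\ga\xi$. So $b_A$ is interior, and the arc entering it gives the required factor.

In (c), the path without its end has $N-2$ vertices, of which more than $(N-1)/2$ lie in the given set. Two of them are consecutive, and their arc gains $C\e r^\alpha$.

In (d), we may decrease $r$ to the maximum of $1$ and the diameter of the set. Counting as in (c) gives two consecutive interior vertices in the set. Define $A$ as in (b), using a pair that realizes the diameter. If the short arc does not enter $b_A$, the two gains multiply to $C\e r^\alpha(r^{-\alpha}+1/T')$. If it does, its factor in \eqref{arcs} is at most $C(1+r^\alpha/T')$ instead of $1/\e$. Both give (d).
\end{proof}

Let $\sigma(t)$ be the sum, over the coordinates, of the oscillations of the followers' velocities. A time is \emph{calm} if $\sigma\le0.1$. In the main coordinate, the followers then lie within $0.11$ of one end of $[0,1]$, and the leader is near the other end. One step later these followers are within $0.11+h$ of their end. Hence consecutive calm times have the same leader.

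In an outlier block, a calm time is \emph{good} if the leader is $o$. In a compact block, a calm time is \emph{good} if the followers in each $S_i$ have diameter at most $r_*$, and no set of more than $(N+1)/2$ agents has diameter at most $3r_*$. Put
\[\Lambda(t)=\frac{\sigma(t)}{\e Q\omega^5}+\mathbf 1_{\{t\text{ is not good}\}}\ \ge\ \sigma(t).\]

\begin{proposition}\label{charge}
Every block $B$ satisfies $\Lambda(B)\la\gamma(B)/\lambda+\e^{-2}$.
\end{proposition}
\begin{proof}
The ends of the block contribute $O(\e^{-2})$. It suffices to show $\Lambda(W)\la\mu/\lambda$ for each window.

Let $\sigma'$ be the followers' oscillation in one coordinate. We claim that
\begin{equation}\label{slow}
\sigma'(W)\la\omega^5\e^{-(N-3)}\mu.
\end{equation}
In the expensive case this follows from $\sigma'\le H$. In the cheap case, at each $t\in W$ some follower has $u\ge\sigma'(t)$ on the rest side. If all other agents have $u<\sigma'(t)/2$, the maximum drops, because this follower hears one of them. This gives $\gamma(t)\ge c\e\sigma'(t)/\omega$. Otherwise two agents keep $u\ge c\sigma'(t)$ on $I=[t,t+T_0)$, unless $\gamma(I)\ge c\sigma'(t)$, and Lemma \ref{short}(a) applies with $z=2$. In all cases $\sigma'(t)\la\omega^3\e^{-(N-3)}g(I)$. Summing and using (iii) gives \eqref{slow}.

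This bounds the first term of $\Lambda$ and the number of non-calm times. If $W$ is expensive in the main coordinate, then $T\la\mu/\lambda$ and we are done. Otherwise let $t\in W$ be calm but not good. By (i), all followers have $u\le0.1$. We apply Lemma \ref{short}, with $Z$ the leader alone, to an interval of $T'$ steps preceding $t$. There are three cases.

\emph{The block is an outlier block.} Say $o\in S_1$. Since $o$ is a follower at time $t$, it has $u_o\le0.2$ during the preceding $T'=c/\e$ steps. So it is not the leader at the time given by the lemma. If $|S_1|\ge3$, use (b) with $r=D_*$. If $|S_1|=2$, use (d) for $S_2\setminus Z$. In both cases $\Phi\le C\e$.

\emph{The block is compact, and two followers in $S_i$ are more than $r_*$ apart.} Split $S_i$ between them. The minimum velocity of either part falls by at most $C/Q$ per step. So during the preceding $T'=cQ$ steps each part contains an agent with $u\le0.2$, and (b) gives $\Phi\le C/Q$.

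\emph{The block is compact, and more than $(N+1)/2$ agents have diameter at most $3r_*$.} Then (c) with $T'=T$ gives $\Phi\le C\e Q\le C/Q$.

By \eqref{slack}, in each case the mean of $g$ on $[t-T',t)$ is $\ga\lambda\omega^2$. Summing over $t$ and using (iii), the number of such times is $\la\mu/\lambda$.
\end{proof}

\subsection{Flocking behavior}
\begin{theorem}\label{main}
Let $N\ge9$, $d\ge1$, $0<h<1/(N+1)$ and $0\le\beta<\beta_N$. Let every $\mathcal G_t$ be rooted, as is the case under rooted leadership with alternating leaders. Then every solution of \eqref{cs} flocks. Its relative velocities decay exponentially and its relative positions converge.
\end{theorem}
\begin{proof}
By \eqref{crude}, it suffices to reach a contradiction in the setting above. We show that over each block $B$,
\begin{equation}\label{goal}
\text{the increase of }D\ \la\ \gamma(B)/\lambda+\e^{-2}.
\end{equation}
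By Lemma \ref{length}, the number of blocks is $\la\omega_*^3\e^{-(N-2)}D_*^{-1/2}$. Also $\e^{-2}\omega_*^3Q\le\e^{-3}\le D_*^{1/2}$. Summing \eqref{goal} over $J$ therefore gives
\[D_*\la1/\lambda=D_*^{\alpha(N-2-\nu\alpha)}.\]
Since $R\le D_*^{13/12}$, this contradicts \eqref{alpha} for small $\delta$ and large $R$.

In an outlier block, or a block without good times, $D$ changes by at most $C\Lambda(t)$ per step. Then \eqref{goal} follows from Proposition \ref{charge}. So let $B$ be compact, with first and last good times $t_a,t_b$. Then $|S_i|\ge3$. Otherwise the other set would contain at least $N-3>(N+1)/2$ followers, and no time would be good.

\emph{Step 1: a measure of progress.} Use the frame moving with the mean velocity of the followers. An agent moves by at most $C$ per step. It moves by at most $C\Lambda(t)$ unless $t$ is good and it is the leader.

At a good time, each $S_i$ contains at least two followers. So $D$ is within $Cr_*$ of the distance between any follower in $S_1$ and any follower in $S_2$. Fix one of the sets, say $S_1$, and a signed coordinate vector $e$. Let $\zeta(t)$ be the second largest of the numbers $e\cdot x_i$, $i\in S_1$. At good times it is within $r_*$ of $e\cdot x_i$ for every follower $i\in S_1$. It is thus enough to bound $\zeta(t_b)-\zeta(t_a)$ by the right side of \eqref{goal}.

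We work backwards from $t=t_b$. Given a good time $t$, let $f$ be the follower in $S_1$ with the largest $e\cdot x_f(t)$, so that $\zeta(t)\le e\cdot x_f(t)$. If $f$ leads at no earlier good time of $B$, then $\zeta(t)\le\zeta(t_a)+r_*+C\Lambda(B)$, and we stop. Otherwise let $t'$ be the last such time, put
\[r=\zeta(t)-\zeta(t'),\qquad\Lambda'=\Lambda([t',t)),\]
and continue from $t'$. The leaders at $t'$ and $t$ differ, so $\Lambda'\ge1$. We must bound the sum of the numbers $r$ over these disjoint intervals. Proposition \ref{charge} covers those with $r\le C_0\Lambda'$, where $C_0$ is a large constant. Assume $r>C_0\Lambda'$.

\emph{Step 2: the lead passes across a gap.} Let $A=S_1\setminus\{f\}$. The agent $f$ moves by at most $C\Lambda'$ on $[t',t]$. So at time $t'$ it is at least $0.9r$ ahead of all of $A$ in the direction $e$. Some agent of $A$ must lead at a good time in $(t',t)$, since otherwise $r\le C\Lambda'$. Let $s_2$ be the first such time, and let $s_1\ge t'$ be the preceding good time. Then
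\[\dist(\{f\},A)\ge r/2\ \text{ on }[t',s_2],\qquad s_2-s_1\le2\Lambda'.\]
At time $s_2$ both $f$ and an agent of $A$ are followers, so $r\le2r_*$. Hence $s_2-s_1\le4r_*/C_0$. All agents of $A$ are followers at $s_1$, so both $S_i$ have diameter at most $3r_*$ at $s_2$.

Orient the main coordinate so that the followers are low at $s_1$, and let $a=\max_Av$. Then $a(s_1)\le0.11$. Also $a(s_2)\ge0.89$, because $A$ then contains the leader and a follower. In between, $a$ rises by at most $Cr^{-\alpha}\le0.01$ per step. So $a\in[1/4,1/2]$ at $cr^\alpha$ or more times. These are not calm, whence $\Lambda'\ge cr^\alpha/(\e Q)$.

If $N$ is odd, then $1/(\e Q)=r_*^{1-\alpha}$. Thus $r\le C\Lambda'$, and the proof is complete.

\emph{Step 3: even $N$.} Since $s_2$ is good, $|S_1|=|S_2|$. Let $s_3$ be the first time after $s_1$ with $a\ge1/2$. We choose an interval $I\subset(s_1,s_3)$ as follows.

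\emph{Case 1: at some time in $[s_1,s_3]$ both $a$ and $v_f$ are at least $1/4$.} Both rise by at most $Cr^{-\alpha}$ per step. So both are at least $1/5$ on the interval $I$ of the preceding $cr^\alpha$ steps.

\emph{Case 2: there is no such time.} While $a\ge1/4$, only $S_2$ can raise $a$, by at most $C\e$ per step. At time $s_3-1$ some agent of $S_2$ has $v\ge1/2$, and $\max_{S_2}v$ also rises by at most $C\e$ per step. So $a$ and $\max_{S_2}v$ are at least $1/4$ on the interval $I$ of the $c/\e$ steps preceding $s_3$.

In both cases $T_0\le|I|\le T$, since $C_0$ is large. Suppose that $I$ starts in a window that is cheap in the main coordinate. We apply Lemma \ref{short}. If the rest side is $-v$, three agents of $A$ have $u\ge0.4$ on $I$, and (a) gives $g(I)\ga\e^{N-4}r^\alpha$. Now let the rest side be $v$.
\begin{itemize}
\item In Case 1, let $Z$ consist of $f$ and the highest agent of $A$. Part (d) for the set $S_2$ gives $\Phi\le C\e Qr^{-\alpha}$, so $g(I)\ga\e^{N-4}r^{2\alpha}/Q$.
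\item In Case 2, let $Z$ consist of the highest agents of $A$ and of $S_2$. Part (b) for $f$ and another agent of $A$ gives $\Phi\le Cr^{-\alpha}$, so $g(I)\ga\e^{N-4}r^\alpha$.
\end{itemize}
Since $r\le2r_*$ and $\lambda r_*=\e^{N-4}Q$, we always get
\[g(I)\ga\lambda r_*(r/r_*)^{2\alpha}\ge c\lambda r.\]
The intervals $I$ are disjoint. By (iii), the numbers $r$ belonging to this window have sum $\la\mu/\lambda$.

Otherwise $I$ starts in an expensive window or at an end of the block. The intervals $[t',t)$ are disjoint and satisfy $r\le\min\{2r_*,C(t-t')\}$. So those meeting a given interval of length $O(T)$ contribute at most $Cr_*$ in total. At the ends of the block this is $O(\e^{-2})$. An expensive window in which some $I$ starts is balanced, so $r_*\la\mu/\lambda$ by Lemma \ref{window}. Summing over the windows proves \eqref{goal}.
\end{proof}

\section{A non-flocking example}
\begin{theorem}\label{sharp}
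Let $N\ge10$ be even, $d\ge1$, $0<h<1/(N+1)$ and $\beta_N<\beta<1/12$. There is a solution of \eqref{cs} under rooted leadership with alternating leaders such that $X(t)\to\infty$ and $\max_{i,j}|v_i(t)-v_j(t)|\ge1/2$ for all $t$.
\end{theorem}

It suffices to take $d=1$. We have $\alpha<1/6$ and $\alpha(N-2-2\alpha)>1$. A \emph{rear} group of $p=N/2$ agents starts at $0$, and a \emph{front} group of $p$ agents starts at a large $R_0$. One front agent has velocity $1$, and all other agents have velocity $0$. We choose the graphs recursively along the solution, in \emph{rounds}. If the groups are at distance $R$ when a round begins, we use in that round
\[\e=R^{-\alpha},\quad Q=\e^{-2\alpha},\quad K=\log^2R,\quad r=(K\e)^{-2},\quad\rho=20K/\e.\]
Note that $\rho=o(r)$, $r=o(R)$, and $K^j\e Q^3\to0$ for every $j$.

\subsection{The graphs}
At each time one agent is the \emph{source} $c_0$, and at most one is \emph{free}. The other agents of each group form a queue, ordered from head to tail. The $k$th member of a queue has \emph{rank} $2k$ in the group of the source, and $2k-1$ in the other group. Let $n$ be the smaller of the ranks of the two tails, and let $c_k$ be the agent of rank $k\le n$. The agents of rank at least $n$ form the \emph{base}.

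For $1\le k\le n$, the agent $c_k$ hears $c_{k-1}$ and all later members of its own queue. The other base agents hear only $c_n$. There are three kinds of phase.
\begin{itemize}
\item \emph{Run.} No agent is free, and the source is the leader. Here $n=N-2$.
\item \emph{Rotation.} The source is the leader. The head of the other group's queue becomes free, hears only the tail of that queue for a while, and is then appended to it. Here $n=N-3$.
\item \emph{Handover.} The head of a queue becomes the source, and the old source becomes free. At first the free agent is the leader and the source hears it. Then the source is the leader, while the free agent hears only the tail of its own group's queue. Finally the free agent is appended to that queue. The handover is \emph{internal} if the two agents are in the same group ($n=N-4$), and \emph{external} otherwise ($n=N-3$).
\end{itemize}
In every phase the leader hears nobody and has a path to every other agent.

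We maintain the following properties by induction on time.
\begin{itemize}
\item[(H)] Weights between the groups are comparable to $\e$. Each queue occupies at most two \emph{sites} of diameter at most $K^3$. The front group has diameter at most $2r$, and the rear group at most $2\rho$. The leader has velocity at least $3/4$.
\end{itemize}
For $0<k<n$, call $c_k$ \emph{exposed} if no later member of its queue is in its site. Each queue has at most one exposed agent. Let $\pi_k=Q$ for an exposed front agent, $\pi_k=\sqrt Q$ for an exposed rear agent, and $\pi_k=1$ otherwise. Define the \emph{levels}
\[\ell_0=1,\qquad\ell_k=(K\e)^k\pi_1\cdots\pi_k.\]

\begin{lemma}\label{barrier}
Let $w=\pm v+\mathrm{const}$ and $G>0$. Suppose that $w\le0$ on the base and $w_{c_k}\le G\ell_k$ for $0\le k<n$. After one step, $w\le C\e G\ell_{n-1}$ on the base, and $w_{c_k}\le(1-\frac1{KQ})G\ell_k$ for $0<k<n$.
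\end{lemma}
\begin{proof}
The only arc entering the base is $c_{n-1}\to c_n$, with weight at most $C\e$. For $0<k<n$, the later members of the queue of $c_k$ have $w\le G\ell_k/2$. By (H), one of them is heard with weight at least $cK^{-1/2}/\pi_k$. Since $F$ is nonnegative, the new value of $w_{c_k}$ is at most
\[G\ell_k+C\e G\ell_{k-1}-\frac{cG\ell_k}{K^{1/2}\pi_k}
=G\ell_k\Big(1+\frac C{K\pi_k}-\frac c{K^{1/2}\pi_k}\Big).\]
This proves the claim, as $K$ is large and $\pi_k\le Q$.
\end{proof}

We also maintain numbers $0\le m\le M\le1/4$ and $G\ge1$, initially $m=M=0$ and $G=1$, such that
\begin{equation}\label{inv}
v_i\ge m\ \text{ for all }i,\qquad v\le M\ \text{ on the base},\qquad v_{c_k}\le M+G\ell_k\ \ (k<n).
\end{equation}
By Lemma \ref{barrier}, this persists within a phase if each step raises $M$ by $C\e G\ell_{n-1}$ and replaces $G$ by $\max\{1,(1-\frac1{KQ})G\}$. Any $G\le R^N$ returns to $1$ within $K^2Q$ steps.

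\subsection{The switching signal}
A free agent hears its tail for $K^2$ steps if it is at the tail's site. Otherwise it does so for $K^2Q$ steps in the front, and for $K^2\sqrt Q$ steps in the rear. Its velocity is then at most $M+e^{-cK}$, and we add $e^{-cK}$ to $M$ when appending it.

Each source has a destination. A handover starts when the source is at distance $4K/\e$ (external) or $K^2\sqrt Q$ (internal) from its destination, after any rotation in progress has ended. The leader changes when the old source arrives. The new leader is then slower than the old one by at most $e^{-cK}$.

A round starts with one site per queue, and with a front source within $O(K/\e)$ of the front site. It consists of $p$ repetitions of the following stages.
\begin{enumerate}
\item The front source runs. In the first repetition its destination is $r$ ahead of the front site, where it founds a new site. Later its destination is the tail of its queue. After a wait of $3/\e$ steps, the rear queue is rotated whenever its head has advanced by $1$ since the wait or the previous rotation ended.
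\item An external handover takes place.
\item The $p$ rear agents serve as source in turn, with internal handovers between them. The first founds a new site $\rho$ ahead of the rear site, and the others run to the tail of their queue. The front queue is rotated once during the first of these trips, and $p-1$ times during the last.
\item An external handover takes place.
\end{enumerate}
Displacements are measured in the frame whose velocity is the value of $m$ at the start of the round. In this frame no agent moves backwards, and the leader has speed between $1/2$ and $1$. A source covers at most $9K/\e$ during an external handover. So there is room for runs of $K^2Q$ steps between the handovers and rotations of stages 2--4, and we insert them.

Stage 3 rotates the front queue $p$ times, which restores its order. In stage 1 that queue therefore lists the old site first and the new site last. During the internal handovers it has been rotated once. If it then occupies two sites, its last two members lie in different ones, and only the next-to-last member can be exposed.

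\subsection{Proof of Theorem \ref{sharp}}
We assume $M-m\le\e^3$ at the start of a round and recover this bound for the next one.

\emph{Changes of phase.} Suppose $G=1$ when a head is removed. No rank increases. An agent whose rank drops gets a larger level, since $K\e Q^{3/2}\le1$. The level of any other agent can lose only the factor $\pi$ of the removed head. So we take $G=\pi$. If $\pi>1$, that queue has no exposed agent left.

The base acquires an agent only in an internal handover, namely the front agent of rank $N-3$. We then raise $M$ by its level, which is at most $(K\e)^{N-3}Q^{3/2}$. With these choices \eqref{inv} is preserved.

The rear queue has one site during rotations and external handovers, so there $G\ell_k\le(K\e)^kQ$. During internal handovers no front agent is exposed, so $G\ell_k\le(K\e)^k\sqrt Q$. After the free agent is appended, \eqref{inv} therefore holds with $G=2Q$, even if a new round begins. Rear rotations do not change the numbers $\ell_k$ and keep $G=1$. Thus every rotation and handover does start with $G=1$.

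\emph{Growth of $M$.} Up to factors $K^C$, the contributions in one round are as follows. The number of rear rotations is justified below.
\[
\begin{array}{l|c|c}
\text{phase}&\text{total steps}&\text{increase per step}\\\hline
\text{runs in stage 1, after the wait}&\e^{-2}&\e^{N-2}Q\\
\text{other runs}&\e^{-1}&\e^{N-2}Q^{5/2}\\
\text{rotations and external handovers}&\e^{-1}&\e^{N-3}Q\\
\text{internal handovers}&\sqrt Q&\e^{N-4}\sqrt Q
\end{array}
\]
Including the changes of phase, the increase of $M$ and the loss of the leader's velocity in one round are at most
\begin{equation}\label{cost}
K^C\e^{N-4}Q=o(\e^3).
\end{equation}

\emph{The sites stay small.} An agent of rank $k<n$ has speed at most $2\e^3+G\ell_k$, and a base agent at most $2\e^3$. A round has $O(r)$ steps, so the term $2\e^3$ contributes $o(1)$. The $O(K^2Q)$ steps with $G>1$ or in a front rotation contribute $O(K^3\e Q^3)=o(1)$, also for the agent being rotated. Consider the other steps.

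Stages 2--4 and the waits last $O(K/\e)$ steps. In them a queue member moves $O(K^2)$, unless it is exposed and has rank $1$. In that case it is alone in its site and moves $O(K^2Q)=o(\rho)$. In the rest of stage 1, agents of rank at least $3$ move $o(1)$. The agent of rank $2$ moves $O(1)$, or $O(Q)$ if it is exposed and hence alone in its site.

The rear head has speed $O(K\e)$ in stage 1. So there are $O(K\e r)=O(1/(K\e))$ rear rotations. Each completed turn as head advances an agent by $1+O(K^3\e)$, including the adjacent rotations. The turns are taken cyclically, so the displacements of the rear agents differ by $O(K^2)$.

A source that stops at the tail lands within $O(K^2)$ of it. One that founds a site overshoots by $O(K^2Q)$. Every site is abandoned within two rounds. So all sites have diameter $O(K^2)$, well below $K^3$. The geometric statements in (H) follow, and a round increases $R$ by $r+O(\rho)=(1+o(1))r$.

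\emph{The bound on $M-m$.} Consider the first wait of the round, once $G=1$. The base consists of $c_n$ and one other agent. If $M-m\le\e^3/2$, there is nothing to do. Otherwise $v_{c_n}$ is at least $\e^3/4$ away from one endpoint of the current interval $[m,M]$. It changes by $O(\e^4)$ per step, so it stays $\e^3/8$ away for $c/\e$ steps. The other base agent hears only $c_n$, with weight at least $c\e$. During the second half of these steps, both are therefore at least $c_1\e^3$ away from that endpoint, for some $c_1>0$.

Apply Lemma \ref{barrier} for $K^2Q=o(1/\e)$ of those steps, starting with $G=R^N$. For the upper endpoint, use $w=v-M+c_1\e^3$ and let $G$ fall to $1$. For the lower endpoint, use $w=m+c_1\e^3-v$. Then $w_{c_0}\le0$, so $G$ may fall to $R^Ne^{-K}$. Hence in \eqref{inv} we can lower $M$, or raise $m$, by $c_1\e^3/2$. By \eqref{cost}, and since $\e$ changes by a factor $1+o(1)$, the next round starts with $M-m\le\e^3$.

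\emph{Summation.} The quantity \eqref{cost} is at most $K^CrR^{-\alpha(N-2-2\alpha)}$. Its sum over all rounds is at most
\[C\int_{R_0}^\infty(\log R)^CR^{-\alpha(N-2-2\alpha)}\,dR<\frac14\]
for large $R_0$. So $M\le1/4$ and the leader's velocity stays at least $3/4$. This closes the induction. The leader and the base always differ in velocity by at least $1/2$, and $R\to\infty$. \qed

\section{Conclusion}
Let $\beta_c(N)$ be the infimum of the exponents for which some solution of \eqref{cs} under rooted leadership with alternating leaders fails to flock. For every $d\ge1$ and $0<h<1/(N+1)$, Theorems \ref{main} and \ref{sharp} give
\[\beta_c(N)=\frac1{N-2+\sqrt{(N-2)^2-8}}\qquad(N\ge10\text{ even}).\]
The value is the same if all rooted digraphs are allowed. For odd $N\ge11$ we obtain $\beta_N\le\beta_c(N)\le\beta_{N-1}$, by adding to the example one agent that hears the leader and is heard by nobody. We have not determined the exact value for odd $N$ or for $N\le8$, nor the behavior at $\beta=\beta_N$.

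\end{document}
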